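# FROM EXACT FITS TO FINITE TEMPERATURE: STABLE SLOT DISENTANGLEMENT WITHOUT POINTWISE IRREDUCIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decoders in which one slot wins each feature can describe occlusion, and they were recently shown to be identifiable. That guarantee needs exact reconstruction, a homeomorphic mixing map, differentiable true slot maps, and objects that are irreducible in a dense set of scenes. We weaken all four requirements. The mixing map only has to be continuous, within the true latent dimension, and no derivatives are needed. One irreducible scene per object suffices, and the theorem also covers some objects that are reducible in every scene. The conclusion is stable: for Lipschitz models, the dependence of a learned slot on the wrong objects is at most linear in the reconstruction error $\varepsilon$. For log-sum-exp pooling at inverse temperature $\tau$, we bound this dependence by $O(\varepsilon+e^{-\gamma\tau}/\tau)$, which answers a question left open with the exact theorem. The supremum of the exponents $\gamma$ that we obtain is explicit and optimal in the worst case.

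## 1 INTRODUCTION

A good reconstruction does not show that a model has found the causes of its data. Nonlinear latent variable models admit many equivalent solutions (Hyvärinen & Pajunen, 1999), so further structure is needed. Object-centric models place this structure in the decoder, which renders each slot separately and then combines the results.

Identifiability is known when slots are summed (Lachapelle et al., 2023) or act smoothly on disjoint features (Brady et al., 2023). Anonymous (2027) extended it to max-mask decoders, where scores select the visible slot and the image may jump at a contour. Their main result, Theorem 8, matches learned slots to true slots by a single permutation on the whole latent domain.

Two gaps separate that theorem from its applications. First, it requires the visible part of each object to be irreducible in a dense set of scenes. Occlusion can hide exactly the features that tie an object together. Second, it concerns an exact fit with a hard winner, while training uses a finite temperature and leaves a residual error. Its authors ask for bounds in terms of the temperature, the margins and the regularity of the decoder. We close both gaps with one argument.

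**The Mechanism.** In the map $(y_1,y_2)\mapsto(\max\{y_1,y_2\},\min\{y_1,y_2\})$, two slots exchange their features along the diagonal, and the plane folds there. We show that such a collision is unavoidable. Choose coordinates in which one assignment of features to slots makes the decoder the identity. An output that leaves its slot is held at a value supplied by another slot, so it lags behind its input. At the edge of the largest cube on which the assignment is valid, all lags point inwards. A point outside the cube is therefore sent inside, where the decoder is already the identity, and two codes collide. This argument tolerates errors and does not use irreducibility.

**Contributions.**

*Identifiability under weaker assumptions.* An object may be reducible in individual scenes, provided no split persists across all of them. Injectivity of the mixing map and differentiability of the slot maps are not assumed (Theorem 5).

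*Stability.* One permutation remains valid under a small reconstruction error, with a bound for every modulus of continuity (Theorem 7).

*Finite temperature.* Log-sum-exp decoders mix slots by an exponentially small amount (Theorem 9). Softmax masks are controlled by their average softness (Corollary 10).

## 2 Background & Literature Review

Let $\mathcal Z\subseteq\mathbb R^K$ be nonempty and open. Its points are $z=(z_1,\dots,z_k)$ with $z_i\in\mathbb R^{n_i}$, $n_i\ge1$ and $k\ge2$. Write $\mathcal Z_i$ for the set of values of $z_i$. Features are indexed by $l\in[d]$, and a set of features used as a subscript selects those coordinates. All norms are maximum norms, and $Q(a,r)$ is the closed cube with centre $a$ and radius $r$.

**Definition 1 (Decoders).** Take slot maps $g_{i,l}$ and scores $s_{i,l}$ from $\mathbb R^{n_i}$ to $\mathbb R$.

1. The *max-mask* decoder is $f_l(z)=g_{i,l}(z_i)$, where the *winner* $i$ maximises $s_{i,l}(z_i)$. Ties go to the smallest index.
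2. The *hard-max* decoder $f_\infty$ is the case $s_{i,l}=g_{i,l}$.
3. The *LSE$_\tau$* decoder is $f_{\tau,l}(z)=\frac1\tau\log\frac1k\sum_i e^{\tau g_{i,l}(z_i)}$.
4. The *softmax-mask* decoder is $\sum_i w_{i,l}\,g_{i,l}(z_i)$, with weights $w_{i,l}\propto e^{\tau s_{i,l}(z_i)}$ that sum to one over $i$.

The ground truth $f$ is a max-mask decoder.

**Definition 2 (Learned models and moduli).** A *learned model* consists of a mixing map $h=(h_1,\dots,h_k):\mathcal Z\to\prod_m\mathbb R^{\hat n_m}$ with $\hat n_m\ge1$, slot maps $\hat g_{m,l}:\mathbb R^{\hat n_m}\to\mathbb R$, and any map $\hat f:\prod_m\mathbb R^{\hat n_m}\to\mathbb R^d$.

A *modulus* is a continuous increasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. A map $u$ *has modulus* $\omega$ if $|u(a)-u(b)|\le\omega(|a-b|)$. We write $\omega^j$ for the $j$-fold composition.

Theorem 8 of Anonymous (2027) treats max-mask decoders $f,\hat f$ under six assumptions.

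- **A1.** The $g_{i,l}$ are $C^1$, and the $s_{i,l}$ and $\hat g_{m,l}$ are continuous.
- **A2.** $h$ is a homeomorphism onto an open set, and $f=\hat f\circ h$.
- **A3.** At every $z$, the nonzero gradients of the features that slot $i$ wins alone span $\mathbb R^{n_i}$.
- **A4.** For a dense set of $z$ and every $i$, each partition of these gradients into two nonempty parts has ranks summing to more than $n_i$.
- **A5, A6.** Every slice $\{z\in\mathcal Z:z_i=c\}$ is connected, and so is $\mathcal Z$.

It concludes that $h_{\pi(i)}(z)=\sigma_i(z_i)$ for one permutation $\pi$ and local homeomorphisms $\sigma_i$. These are injective for scalar slots or product domains.

### 2.1 Literature Review

**Structure on the decoder.** Irreducibility, and the counting of latent dimensions that we also use, come from Brady et al. (2023). Matthes et al. (2025) allow non-invertible generators and several other forms of interaction. They work with local diffeomorphisms, and their disjoint-support theorem requires irreducibility at every point. Baumgartner et al. (2026) combine constraints from state-dependent graphs through Jacobian identities. Our frames are block versions of the anchor features of Moran et al. (2021). From Anonymous (2027) we take their use as local coordinates, the replacement of one learned block at a time, and the gluing along connected slices.

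**Approximate identifiability.** Buchholz & Schölkopf (2025) and Nelson et al. (2026) bound identification errors by the distance of a decoder from a local isometry. Our bounds tend to zero with the reconstruction error at any fixed Lipschitz constant.

**Product rigidity and selections.** Kleiner et al. (2026) study maps whose differential is invertible and preserves or swaps two equal blocks almost everywhere. Such $W^{1,2}$ maps split when the blocks have dimension at least two, but need not split for scalar blocks. We use selection among finitely many functions in place of a differential condition, and scalar blocks are included. For piecewise affine maps, the fold above reflects the classical fact that homeomorphisms are coherently oriented (see Scholtes, 1996).

## 3 Max Masking, Stability, and Log-Sum-Exp Pooling

### 3.1 Identifiability of Max-Mask Decoders

**Definition 3 (Frames and persistent splits).** A *frame* of slot $i$ at $z$ is a set $B_i$ of $n_i$ features such that $i$ is their unique winner near $z$ and $g_{i,B_i}$ is bi-Lipschitz near $z_i$. The set $O_i(z)$ of *owned features* is the union of these frames. Put $\mathcal O:=\{(z,l):l\in\bigcup_iO_i(z)\}$.

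A *persistent split* of slot $i$ colours every pair $(z,l)$ with $l\in O_i(z)$ red or blue, locally constantly in $z$, so that all frames of slot $i$ at all points have the same number $\nu$ of red features, with $0<\nu<n_i$.

**Assumption H1 (Visibility).** Every slot has a frame at every point.

**Assumption H2 (Irreducibility across scenes).** No slot has a persistent split.

**Assumption H3 (Connectedness).** A5 and A6 hold.

**Assumption H4 (Continuous bottleneck).** $h$ and the $\hat g_{m,l}$ are continuous, and $\sum_m\hat n_m\le K$.

**Notes on assumptions.** H1 admits nonsmooth slot maps, such as ReLU networks. H2 is automatic for scalar slots. Unlike A4, it lets different scenes tie together different parts of an object.

**Proposition 4 (The assumptions are weaker).** *A1 to A6 imply H1 to H4. Under A1 and A3, H2 already holds if each slot satisfies the rank inequality of A4 at a single point, which may depend on the slot.*

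Proof in Appendix D.3. Section 4.1 gives a decoder that satisfies H1 to H3 and violates the inequality of A4 everywhere.

**Theorem 5 (One permutation, without pointwise irreducibility).** *Assume H1 to H4. Let $\hat f$ be a max-mask decoder with slot maps $\hat g_{m,l}$ and arbitrary scores, and let $f=\hat f\circ h$. Then:*

1. *There is a permutation $\pi$ with $\hat n_{\pi(i)}=n_i$, and there are local homeomorphisms $\sigma_i:\mathcal Z_i\to\mathbb R^{n_i}$, such that $h_{\pi(i)}(z)=\sigma_i(z_i)$ on $\mathcal Z$.*
2. *$\sigma_i$ is injective if $n_i=1$, or if $\mathcal Z=\prod_j\mathcal Z_j$ and $h$ is injective.*

By Proposition 4, this contains Theorem 8 of Anonymous (2027). We obtain it in Appendix D.2 as the zero-error limit of the next theorem.

### 3.2 Stability under Reconstruction Error

**Definition 6 (Defect and regularity).** The *defect* of a learned model on $\mathcal E\subseteq\mathcal O$ is
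$$\sup_{(z,l)\in\mathcal E}\max\Big\{|f_l(z)-\hat f_l(h(z))|,\ \min_m|f_l(z)-\hat g_{m,l}(h_m(z))|\Big\}.$$
The model is *$\omega$-regular on $\mathcal E$* if every $\hat g_{m,l}$ has modulus $\omega$, and $h$ has modulus $\omega$ on the set of points occurring in $\mathcal E$.

For a learned max-mask decoder, the defect is just the uniform reconstruction error on $\mathcal E$.

**Theorem 7 (A small defect gives approximate disentanglement with one permutation).** *Assume H1 to H3, and put $N:=16+2K(k-1)$. For every nonempty compact $\mathcal C\subset\mathcal Z$ there are a compact $\mathcal E\subset\mathcal O$ and a constant $C$, depending only on the true model and $\mathcal C$, with the following property.*

*Let a learned model satisfy H4 and be $\omega$-regular on $\mathcal E$, with defect at most $\varepsilon>0$ there. If $C\omega^N(\varepsilon)\le1$, there is a permutation $\pi$ with $\hat n_{\pi(i)}=n_i$ such that, for all $i$ and all $z,z'\in\mathcal C$:*

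1. *If $z_i=z_i'$, then $|h_{\pi(i)}(z)-h_{\pi(i)}(z')|\le C\omega^5(\varepsilon)$.*
2. *If $|z-z'|\le1/C$, then $|z_i-z_i'|\le C\omega\big(|h_{\pi(i)}(z)-h_{\pi(i)}(z')|\big)+C\omega^4(\varepsilon)$.*

Part (1) bounds the influence of the other objects on a learned block. Part (2) shows that the block locally retains its own object. For $L$-Lipschitz models with $L\ge1$, the hypothesis reads $CL^N\varepsilon\le1$ and the bound in (1) is $CL^5\varepsilon$. Because $\mathcal E$ is compact in $\mathcal O$, a feature need not be reconstructed near points where its true winner changes.

Proof in Appendices B to D. A degree argument shows that $h$ covers small cubes of learned codes. On each cube, the folding argument assigns every frame feature to one learned slot. These assignments agree on overlaps. If they divided an object, they would produce a persistent split.

### 3.3 Finite Temperature

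Let $f=f_\infty$ be a hard-max decoder with continuous slot maps. LSE$_\tau$ pooling differs from a maximum by at most $(\log k)/\tau$, so Theorem 7 already bounds the mixing of Lipschitz models by $O(\varepsilon+1/\tau)$. The following quantity gives a much better rate.

**Definition 8 (Clearance).** For $l\in O_i(z)$ and compact $\mathcal C\subset\mathcal Z$, put
$$\Gamma_l(z):=\min_{j\ne i}\ \sup_{\tilde z\in\mathcal Z,\ \tilde z_j=z_j}\big(f_l(z)-f_l(\tilde z)\big),\qquad \Gamma(\mathcal C):=\inf_{z\in\mathcal C}\ \min_i\ \max_{B_i}\ \min_{l\in B_i}\Gamma_l(z),$$
where $B_i$ ranges over the frames of slot $i$ at $z$.

The clearance compares a feature with the largest value that another slot could give it without ever exceeding the data. That value is the residual familiar from max-plus algebra (Cuninghame-Green, 1979).

**Theorem 9 (Mixing is exponentially small in the inverse temperature).** *Assume H1 to H3, and let $\mathcal C\subset\mathcal Z$ be nonempty, compact and convex. Then $\Gamma(\mathcal C)>0$. For every $0<\gamma<\Gamma(\mathcal C)$ there is a constant $C$, depending only on the true model, $\mathcal C$ and $\gamma$, with the following property.*

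*Let a learned LSE$_\tau$ model satisfy H4, with $h$ and all $\hat g_{m,l}$ being $L$-Lipschitz, $L\ge1$. Suppose $|f_{\tau'}-\hat f_\tau\circ h|\le\varepsilon$ on $\mathcal Z$ for some $\tau'\in[\tau,\infty]$ and $\varepsilon\ge0$, and suppose $CL^N(\varepsilon+1/\tau)\le1$. Then the conclusions of Theorem 7 hold with $\omega(t)=Lt$ and with $\varepsilon+e^{-\gamma\tau}/\tau$ in place of $\varepsilon$. In particular,*
$$|h_{\pi(i)}(z)-h_{\pi(i)}(z')|\le CL^5\Big(\varepsilon+\frac{e^{-\gamma\tau}}{\tau}\Big)\qquad\text{for } z,z'\in\mathcal C\text{ with }z_i=z_i'.$$

Proof in Appendix E. No margin is assumed for the learned model. The $O(\varepsilon+1/\tau)$ bound forces one, and this margin makes the pooling exponentially close to a maximum.

For softmax masks, $\tau$ can be absorbed into the scores, so we measure the masks themselves. Here $f$ is again any max-mask decoder satisfying H1 to H3.

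**Corollary 10 (Masks that are nearly hard on average suffice).** *Let $\mathcal E$ be the set constructed for Theorem 7. Consider a learned softmax-mask model satisfying H4, with measurable scores and slot outputs in $[0,1]$, whose mixing map and slot maps are $L$-Lipschitz, $L\ge1$. Suppose its reconstruction error on $\mathcal E$ is at most $\varepsilon$, and*
$$\int_{\{z:(z,l)\in\mathcal E\}}\big(1-\max_mw_{m,l}(h(z))\big)\,dz\le\eta\qquad\text{for every }l.$$
*There is $C'$, depending only on the true model and $\mathcal C$, such that for $0<\eta\le1/C'$ the defect in Theorem 7 is at most $\varepsilon+C'L^2\eta^{1/(K+1)}$.*

Proof in Appendix F.

## 4 Examples

### 4.1 An Object That Is Reducible in Every Scene

Let $z_1=(a,b,c)\in(0,1)^3$ and $z_2=t\in(-3,3)$. Consider the hard-max decoder
$$f=\big(a,\ b,\ c,\ t,\ \max\{a+b,\,2+t\},\ \max\{b+c,\,2-t\}\big),$$
whose unlisted slot maps equal $-10$. It satisfies H1 and H3. Slot 1 wins the fifth feature only if $t<0$, and the sixth only if $t>0$. At every point, either $a$ or $c$ therefore splits from its other features, with ranks $1+2=3$. So A4 fails everywhere.

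In a persistent split, the features $a,b,c$ would each have a constant colour. At $t=-2.5$, the frames $\{a,a+b,c\}$ and $\{b,a+b,c\}$ force $a$ and $b$ to agree. At $t=2.5$, the same happens for $b$ and $c$. Thus $\nu\in\{0,3\}$, and H2 holds.

If the last two features are deleted, $h=((a,b,t),c)$ supports an exact entangled model. So H2 cannot be omitted.

### 4.2 The Rates Are Sharp

Let $\mathcal Z=(0,1)^2$, $g_{i,i}(z_i)=z_i$, and $g_{i,l}=-M<0$ for $l\ne i$. Then $f(z)=z$. Keeping this decoder and taking $h=(z_1+\varepsilon z_2,z_2)$ shows that the linear dependence on $\varepsilon$ is optimal.

For $\mathcal C=[a,b]^2$ with $0<a<b<1$, we have $\Gamma(\mathcal C)=a$. As in Proposition 10 of Anonymous (2027), we mix after exponentiating. Put $\theta(t):=\frac1\tau\log(e^{\tau t}-\frac12)$ and $q(y):=\frac12e^{-\tau|y-\theta(a)|}$, and define
$$h_2=\theta(z_2),\qquad h_1=\tfrac1\tau\log\big(e^{\tau z_1}-q(h_2)\big),$$
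$$\hat g_{m,m}(y_m)=y_m,\qquad e^{\tau\hat g_{1,2}}=\tfrac12+e^{-\tau M},\qquad e^{\tau\hat g_{2,1}(y_2)}=q(y_2)+e^{-\tau M}.$$
Then $f_\tau=\hat f_\tau\circ h$. Since $1\le\theta'\le2$ and $q\le\frac12$, the model is $4$-Lipschitz for every $\tau$. The inequality $\log(u/v)\ge(u-v)/u$ gives
$$h_1(a,b)-h_1(a,a)\ \ge\ \frac{1-e^{-\tau(b-a)}}{2}\cdot\frac{e^{-\tau\Gamma(\mathcal C)}}{\tau}.$$
The other permutation has error at least $b-a$. Hence no exponent above $\Gamma(\mathcal C)$ is valid in Theorem 9. Each true winner leads by more than the arbitrary constant $M$, so these leads cannot replace the clearance.

### 4.3 The Error Threshold Must Depend on Regularity

Keep $f(z)=z$, fix $0<\varepsilon<\frac12$, and put $s:=z_1-\frac12$. Take the $1$-Lipschitz hard-max decoder
$$\hat f(y)=\big(\max\{\tfrac12+\min(y_1,0),\,-\tfrac12-y_2\},\ \max\{y_1-1,\,y_2\}\big).$$
Let $h=(s,z_2)$ for $s\le0$ and $h=(1+z_2,-1-s)$ for $s\ge\varepsilon$. In between, interpolate piecewise linearly in $s$ through $(1+z_2,z_2)$ at $s=\varepsilon/2$.

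The second output always equals $z_2$. The first equals $z_1$ outside the strip $0<s<\varepsilon$ and lies in $[\frac12,\frac12+\varepsilon]$ inside it. The map $h$ is even injective, because $h_1-h_2$ increases strictly with $s$. The error is at most $\varepsilon$, yet the slots exchange their objects. So no positive threshold works for all continuous models.

## 5 Conclusion

A decoder that selects one slot per feature cannot transfer a frame feature between slots without a collision. This gives identifiability for objects that are only irreducible across scenes, stability under reconstruction error, and an exponential rate for log-sum-exp pooling.

Our constants are large, and we do not claim that the powers $L^5$ and $L^N$ are optimal. Reconstruction error is measured uniformly. Like the theorem they extend, our results exclude fully hidden objects, discontinuous mixing maps and surplus latent dimensions.

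# APPENDICES

## A Standard Results

For SR1 to SR3, see Deimling (1985, Chapter 1).

**SR1 (Borsuk).** If a continuous map $Q(0,r)\subset\mathbb R^n\to\mathbb R^{n'}$ is odd and has no zero on the boundary, then $n'\ge n$. If $n'=n$, its degree at $0$ is odd.

**SR2 (degree).** The degree at a value is unchanged by homotopies that avoid this value on the boundary. It is constant on connected sets of values that miss the image of the boundary. A value with nonzero degree is attained.

**SR3 (invariance of domain).** A continuous locally injective map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is a local homeomorphism.

**SR4 (moduli).** A modulus is subadditive, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. Finitely many bounded uniformly continuous maps have a common modulus.

The next lemma is the classical proof of SR3, stated at a fixed scale.

**Lemma 11 (A map that separates distant points covers a cube).** *Let $\phi:Q(a,r)\subset\mathbb R^n\to\mathbb R^{n'}$ be continuous, with $\phi(y)\ne\phi(y')$ whenever $|y-y'|=r>0$. Then $n'\ge n$. If $n'=n$ and $|\phi(y)-\phi(a)|>R$ on the boundary, the image contains $Q(\phi(a),R)$.*

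*Proof.* For $t\in[0,1]$, the map $v\mapsto\phi\big(a+\frac{v}{1+t}\big)-\phi\big(a-\frac{tv}{1+t}\big)$ has no zero with $|v|=r$. It is odd at $t=1$ and equals $\phi(a+v)-\phi(a)$ at $t=0$. Apply SR1 and SR2. □

## B Features Cannot Change Slots

**Overview.** We find a small cube on which each feature has only one possible slot. We enlarge it until this assignment first fails, and derive a collision there.

Fix a modulus $\Omega$ and $\rho_0>0$, and define scales $\rho_{j+1}:=100k\,\Omega(\rho_j)$. All comparisons between scales follow from
$$c\rho_j\le\Omega(c\rho_j)\le\frac{c}{100k}\,\rho_{j+1}\qquad(c\ge1).$$
In particular, Lemma 11 has the following consequence.

**(Cover)** Suppose a continuous $\phi:Q(a,\rho_{j+1})\subset\mathbb R^n\to\mathbb R^{n'}$ satisfies $|y-y'|\le\Omega(|\phi(y)-\phi(y')|+10k\rho_j)$. Then $n'\ge n$. If $n'=n$, its image contains $Q(\phi(a),10k\rho_j)$.

Indeed, $|y-y'|=\rho_{j+1}$ forces $|\phi(y)-\phi(y')|>10k\rho_j$.

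**Lemma 12 (An output can only lag behind its input).** *Let $I$ be an interval, let $S\subset\mathbb R$ have at most $k-1$ elements, and let $\eta,\delta>0$. Suppose $u:I\to\mathbb R$ satisfies $\operatorname{dist}(u(t),\{t\}\cup S)\le\eta$ for all $t$, and $|u(t)-u(t')|\le\eta$ whenever $|t-t'|\le\delta$. Then, for all $s,s'\in I$, the value $u(s)$ is within $20k\eta$ of the interval with endpoints $s$ and $u(s')$.*

*Proof.* By reflection, it suffices to exclude $u(s)+20k\eta<\min\{s,u(s')\}$. Suppose this holds. Among $k$ disjoint open intervals of length $20\eta$ in $(u(s),u(s)+20k\eta)$, one misses $S$. Call its midpoint $v$. Then $u(s)\le v-10\eta$, while $s$ and $u(s')$ exceed $v+10\eta$. Moreover, $|u(t)-v|\le5\eta$ implies $|u(t)-t|\le\eta$.

Walk monotonically from $s$ to $s'$ in steps of length at most $\delta$. Let $t_1$ be the first point with $u\ge v-4\eta$, and $t_2$ the first with $u\ge v+4\eta$. Each threshold is overshot by at most $\eta$, so $t_1\le v-2\eta$ and $t_2\ge v+3\eta$. The walk visits $s,t_1,t_2$ in this order, with $s>t_1<t_2$. This contradicts monotonicity. □

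For the rest of this section, let $\sum_m\hat n_m=K$, let $B$ be a set of $K$ features, and put $J:=N-1=15+2K(k-1)$. Let $V:=Q(v,10\rho_J)\subset\prod_m\mathbb R^{\hat n_m}$, and let $F:V\to\mathbb R^B$ satisfy:

- **(R1)** $F$ and the $\hat g_{m,l}$ have modulus $\Omega$.
- **(R2)** $|y-y'|\le\Omega(|F(y)-F(y')|+\rho_0)$ for $y,y'\in V$.
- **(R3)** $\min_m|F_l(y)-\hat g_{m,l}(y_m)|\le\rho_0$ for $y\in V$ and $l\in B$.

**Lemma 13 (Two slots cannot both follow a feature).** *If $m\ne\mu$, then $\hat g_{m,l}(y_m)$ and $\hat g_{\mu,l}(y_\mu)$ cannot both stay within $4\rho_j$ of $F_l(y)$ on a cube $Q(a,\rho_{j+1})\subseteq V$.*

*Proof.* Otherwise, pass between any two points of the cube by changing first the blocks other than $m$, and then block $m$. Each move changes $F_l$ by at most $8\rho_j$. But (R2) and (Cover) show that the range of $F_l$ has length at least $20k\rho_j$. □

**Proposition 14 (One assignment holds on the whole cube).** *There is $\lambda:B\to[k]$ with $|\lambda^{-1}(m)|=\hat n_m$ for all $m$, such that*
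$$|F_l(y)-\hat g_{\lambda(l),l}(y_{\lambda(l)})|<2\rho_4\qquad\forall\,y\in Q(v,2\rho_J),\ l\in B.$$

*Proof. Step 1, a starting cube.* Say that slot $m$ is *excluded* for $l$ on a cube if $|F_l-\hat g_{m,l}|>\rho_0$ throughout it. Suppose two slots remain for $l$ on $Q(a,2\rho_{j+1})$. By Lemma 13, one of them differs from $F_l$ by more than $4\rho_j$ at some $a'\in Q(a,\rho_{j+1})$. By (R1), it is excluded on the subcube $Q(a',2\rho_{j-1})$.

Start from $Q(v,2\rho_J)$ and repeat this at most $K(k-1)$ times. By (R3), we reach a subcube $Q(y^0,2\rho_{15})$ on which each $l$ has exactly one remaining slot $\lambda(l)$. Put
$$T_m:=\lambda^{-1}(m),\qquad\phi_m:=\hat g_{m,T_m},\qquad\Phi(y):=(\phi_m(y_m))_m\in\mathbb R^B.$$
On this subcube $|F-\Phi|\le\rho_0$. Varying one block in (R2) gives $|a-a'|\le\Omega(|\phi_m(a)-\phi_m(a')|+3\rho_0)$ on $Q(y^0_m,\rho_{15})$. By (Cover), $|T_m|\ge\hat n_m$. Both sides sum to $K$, so equality holds, and
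$$\phi_m\big(Q(y_m^0,\rho_{15})\big)\supseteq Q\big(\phi_m(y_m^0),\rho_{14}\big).\tag{1}$$

*Step 2, a first failure.* Suppose the conclusion fails for $\lambda$. Let $y^*\in V$ be a point nearest to $y^0$ with $|F(y^*)-\Phi(y^*)|\ge2\rho_4$, and put $W:=Q(y^0,|y^*-y^0|)$. Then
$$Q(y^0,2\rho_{15})\subseteq W\subseteq Q(v,6\rho_J).$$
We have $|F-\Phi|\le2\rho_4$ on $W$, with strict inequality in its interior.

*Step 3, $\Phi$ is nearly injective around $y^*$.* Fix $m$. By (1), we can choose $b_\mu\in Q(y_\mu^0,\rho_{15})$ for each $\mu\ne m$ so that
$$|\hat g_{\mu,l}(b_\mu)-\hat g_{m,l}(y_m^*)|\ge\rho_{14}\qquad\forall\,l\in T_\mu.$$
Write $(a,b)$ for the point with block $m$ equal to $a$ and other blocks $b_\mu$. Then $(y_m^*,b)\in W$. For $l\notin T_m$ and $a\in Q(y_m^*,2\rho_{13})$,
$$|F_l(a,b)-\hat g_{m,l}(a)|\ge\rho_{14}-2\rho_4-2\Omega(2\rho_{13})>\rho_0.$$
By (R3), the connected range of $F_l(\cdot,b)$ on this cube lies within $\rho_0$ of $k-1$ fixed numbers. Its length is therefore at most $2(k-1)\rho_0$. With $\psi:=F_{T_m}(\cdot,b)$, (R2) gives
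$$|a-a'|\le\Omega\big(|\psi(a)-\psi(a')|+2k\rho_0\big)\qquad\text{on }Q(y_m^*,2\rho_{13}).\tag{2}$$

Let $a\in Q(y_m^*,\rho_{13})$. By (2) and (Cover), $\psi(Q(a,\rho_1))$ contains a cube of radius $10k\rho_0$. So some $a'\in Q(a,\rho_1)$ has every coordinate $\psi_l(a')$ farther than $\rho_0$ from the $k-1$ numbers $\hat g_{\mu,l}(b_\mu)$. Then (R3) forces $|\psi(a')-\phi_m(a')|\le\rho_0$, and (R1) gives $|\psi(a)-\phi_m(a)|\le3\Omega(\rho_1)$. Since $6\Omega(\rho_1)+2k\rho_0\le\rho_2$, (2) yields, for every $m$,
$$|a-a'|\le\Omega\big(|\phi_m(a)-\phi_m(a')|+\rho_2\big)\qquad\text{on }Q(y_m^*,\rho_{13}).\tag{3}$$

*Step 4, new coordinates.* Put $x^*:=\Phi(y^*)$ and $X:=Q(x^*,3\rho_{12})$. By (3) and (Cover), we can choose a right inverse $P:X\to Q(y^*,\rho_{13})$ of $\Phi$ with $P(x^*)=y^*$, whose block $m$ depends only on $x_{T_m}$. It need not be continuous. Put $G:=F\circ P$. From (3), (R1) and (R2),
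$$|G(x)-G(x')|\le\Omega^2(|x-x'|+\rho_2),\qquad|x-x'|\le\Omega^2(|G(x)-G(x')|+\rho_0).\tag{4}$$
Along a line parallel to axis $l$, (R3) puts $G_l(x)$ within $\rho_0$ of $x_l$ or of one of $k-1$ constants. Lemma 12 applies with $\delta=\rho_2$ and $\eta=\Omega(\rho_3)$, and gives:

**(Lag)** If $x,x'\in X$ differ only in coordinate $l$, then $G_l(x)$ is within $\rho_4$ of the interval with endpoints $x_l$ and $G_l(x')$.

*Step 5, a largest good cube.* Call $x\in X$ *bad* if $|G(x)-x|\ge2\rho_4$. The point $x^*$ is bad. Choose a cube $Q(y^1,\rho_{11})\subseteq W$ containing $y^*$, and put $x^0:=\Phi(y^1)$. Then $|x^0-x^*|\le\rho_{12}$.

If $|x-x^0|\le\rho_{10}$, then (3) gives $|P(x)-y^1|<\rho_{11}$. So $P(x)$ is interior to $W$, and $x$ is not bad. The infimum $R$ of $|x-x^0|$ over bad points thus satisfies $\rho_{10}\le R\le\rho_{12}$. In particular, $Q(x^0,R+2\rho_8)\subseteq X$.

For $j\in\{4,8\}$, each point of $Q(x^0,R+2\rho_j)$ is within $3\rho_j$ of a point that is not bad. By (4),
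$$|G(x)-x|\le\Omega^2(4\rho_j)+2\rho_4+3\rho_j\le\rho_{j+2}\qquad\text{on }Q(x^0,R+2\rho_j).\tag{5}$$

*Step 6, the collision.* Take a bad $x^1$ with $|x^1-x^0|\le R+\rho_0$. Suppose $G_l(x^1)\le x_l^1-2\rho_4$ for some $l$. The opposite sign is symmetric. Obtain $x^2$ from $x^1$ by increasing coordinate $l$ by $\rho_8$, and put $x^3:=G(x^2)$. Applying (Lag) to $x^1,x^2$ gives
$$x_l^3<x_l^1=x_l^2-\rho_8.\tag{6}$$

For each feature $p$, let $x^{(p)}$ be $x^2$ with coordinate $p$ reset to $x_p^0$. By (5) with $j=8$,
$$|G_p(x^{(p)})-x_p^0|\le\rho_{10}\le R.$$
By (Lag), $x_p^3$ is within $\rho_4$ of the interval between $x_p^2$ and $G_p(x^{(p)})$. For $p\ne l$, this gives $|x_p^3-x_p^0|\le R+2\rho_4$. For $p=l$, it gives $x_l^3\ge x_l^0-R-2\rho_4$, and (6) gives the matching upper bound.

Thus $x^3\in Q(x^0,R+2\rho_4)$. By (5) with $j=4$,
$$|G(x^3)-G(x^2)|=|G(x^3)-x^3|\le\rho_6.$$
Now (4) gives $|x^3-x^2|\le\Omega^2(2\rho_6)<\rho_8$, which contradicts (6). □

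## C Local Disentanglement

**Overview.** We show that the learned codes fill small cubes, although $h$ need not be injective. On these cubes, $\hat f$ is close to a map satisfying (R1) to (R3).

**Definition 15 (Charts).** A *chart* consists of a cube $Q(c,3r)\subset\mathcal Z$ with $r>0$ and a set $B=\bigsqcup_iB_i$, such that $B_i$ is a frame of slot $i$ at every point of the cube and $f_B$ is bi-Lipschitz on it. Its *core* $U$ is the interior of $Q(c,r)$.

Any choice of frames at $c$ gives a chart for all small $r$. Given a bi-Lipschitz constant $\Lambda\ge1$ for $f_B$, a modulus $\omega$ and $\varepsilon>0$, put
$$C_0:=12kK\Lambda,\qquad C_1:=10\Lambda C_0,\qquad\Omega:=C_1\omega,\qquad\rho_0:=C_1\varepsilon.$$
By SR4 and induction, the scales of Appendix B satisfy
$$\rho_j\le C_1(100kC_1)^j\,\omega^j(\varepsilon).\tag{7}$$

**Lemma 16 (A chart has one assignment).** *Assume H4. Let the model be $\omega$-regular with defect at most $\varepsilon$ on $Q(c,3r)\times B$, and let $\rho_N\le r$. Then there is $\lambda:B\to[k]$ with $|\lambda^{-1}(m)|=\hat n_m$, such that:*

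1. *For $z\in U$ and $l\in B$, $\lambda(l)$ is the unique $m$ with $|\hat f_l-\hat g_{m,l}|\le3\rho_4$ on $Q(h(z),\rho_5)$. In particular, $|f_l(z)-\hat g_{m,l}(h_m(z))|\le4\rho_4$ for this $m$.*
2. *If $\lambda^{-1}(m)=B_i$ and $z,z'\in U$, then $|z_i-z_i'|\le\Lambda\,\omega(|h_m(z)-h_m(z')|)+8\Lambda\rho_4$. If also $z_i=z_i'$, then $|h_m(z)-h_m(z')|<\rho_5$.*

*Proof. Step 1, the codes fill cubes.* Let $z\in Q(c,2r)$, $0\le\delta\le20\rho_J$ and $\eta:=\varepsilon+\omega(\delta)$. Note that $C_0\eta\le\rho_N\le r$. We claim that $\sum_m\hat n_m=K$ and
$$Q(h(z),\delta)\subseteq h\big(Q(z,C_0\eta)\big).\tag{8}$$
Put $x:=f_B(z)$. Choose $R\in[3\eta,(2kK+4)\eta]$ farther than $\eta$ from all $kK$ numbers $|x_l-\hat g_{m,l}(h_m(z))|$. We have $2\Lambda R\le C_0\eta$. Lemma 11, applied to $f_B$ on $Q(z,2\Lambda R)$, shows that $f_B^{-1}$ is defined on $Q(x,R)$ with values in $Q(z,C_0\eta)$.

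Let $\phi:=h\circ f_B^{-1}$ on $Q(x,R)$. If $\phi(x')=\phi(x'')$, the reconstruction bound gives $|x'-x''|\le2\varepsilon<R$. If $|x_l'-x_l|=R$ and $|\phi(x')-\phi(x)|\le\delta$, the defect bound gives an $m$ with $|x_l'-\hat g_{m,l}(h_m(z))|\le\eta$. This contradicts the choice of $R$. Lemma 11 and H4 now prove the claim.

*Step 2, a continuous decoder.* Fix $z\in U$ and put $V:=Q(h(z),10\rho_J)$. By (8), each $y\in V$ equals $h(z')$ for some $z'\in Q(c,2r)$. For $y'\in V$, apply (8) at $z'$ with $\delta=|y-y'|$. This gives $y'=h(z'')$ with $z''\in Q(c,3r)$ and $|z''-z'|\le C_0(\varepsilon+\omega(\delta))$. Hence
$$|\hat f_B(y)-\hat f_B(y')|\le2\varepsilon+\Lambda C_0(\varepsilon+\omega(\delta))\le\rho_0/5+\Omega(|y-y'|).$$
Following McShane (1934), put $F_l(y):=\inf_{y'\in V}[\hat f_l(y')+\Omega(|y-y'|)]$. Then $F$ has modulus $\Omega$ and $|F-\hat f_B|\le\rho_0/5$.

So (R1) holds. (R3) holds because $\rho_0/5+2\varepsilon\le\rho_0$. For (R2),
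$$|y-y'|\le\omega(|z'-z''|)\le\omega\big(\Lambda(|F(y)-F(y')|+2\rho_0/5+2\varepsilon)\big)\le\Omega(|F(y)-F(y')|+\rho_0).$$

*Step 3, proves (1).* Proposition 14 gives an assignment $\lambda_z$ with the required fibre sizes, such that $|\hat f_l-\hat g_{\lambda_z(l),l}|\le3\rho_4$ on $Q(h(z),2\rho_J)$. Lemma 13 with $j=4$ gives uniqueness on $Q(h(z),\rho_5)$. For $z'$ near $z$, we have $Q(h(z'),\rho_5)\subseteq Q(h(z),2\rho_J)$, so $\lambda_{z'}=\lambda_z$. As $U$ is connected, $\lambda_z$ is constant.

*Step 4, proves (2).* The first inequality follows from (1) and $|z_i-z_i'|\le\Lambda|f_{B_i}(z)-f_{B_i}(z')|$.

Suppose the second fails. Moving $z'$ along the segment towards $z$, we may assume $|h_m(z)-h_m(z')|=\rho_5$. Let $y$ be $h(z)$ with block $m$ replaced by $h_m(z')$. With $\Phi$ as in Proposition 14, $\Phi(y)$ and $\Phi(h(z))$ differ only on $B_i$. There they differ by at most $8\rho_4$, by (1) and $z_i=z_i'$. So $|F(y)-F(h(z))|\le12\rho_4$. Then (R2) gives $\rho_5\le\Omega(13\rho_4)<\rho_5$, a contradiction. □

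## D From Local to Global

**Overview.** H2 forces compatible assignments on all charts to come from one permutation. Compactness reduces this to finitely many charts, chosen independently of the learned model.

A *labelling* of a family of charts gives each chart a surjection $\lambda:B\to[k]$, subject to two rules:

- The sizes $|\lambda^{-1}(m)|$ are the same for all charts.
- Two charts with intersecting cores agree on their common features.

A labelling *follows* a permutation $\pi$ on a chart if $\lambda=\pi(i)$ on $B_i$ for every $i$.

**Lemma 17 (Finitely many charts determine the permutation).** *Assume H1 to H3. Every finite family $\mathcal F$ of charts lies in a finite family $\mathcal F'$ such that each labelling of $\mathcal F'$ follows one permutation on all of $\mathcal F$.*

*Proof. Step 1, all charts.* Take a labelling of the family of all charts. By H1 and the second rule, it defines a locally constant label on $\mathcal O$. Fix $i$ and $m$, and colour a feature of $O_i(z)$ red if its label is $m$, and blue otherwise.

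Any two frames of slot $i$ at $z$ can be completed to charts with the same frames of the other slots. By the first rule, they have the same number $\nu(z)$ of red features. Frames and colours persist nearby, so $\nu$ is locally constant, and hence constant by H3. By H2, $\nu\in\{0,n_i\}$.

All frames of slot $i$ therefore carry a single label $\pi(i)$. Surjectivity makes $\pi$ a permutation.

*Step 2, finitely many charts.* The product over all charts of the finite sets $[k]^B$ is compact. Each constraint in the definition of a labelling is closed and involves at most two charts. Failing to follow one permutation on $\mathcal F$ is also a closed condition. By Step 1, these closed sets have empty intersection, so finitely many of them do. Add the charts they involve to $\mathcal F$. □

### D.1 Proof of Theorem 7

*Step 1, chains of bounded length.* Let $z,z'\in\mathcal C$ with $z_i=z_i'$. Their slice is connected and covered by cores. So it contains a finite chain from $z$ to $z'$ whose consecutive points share a core. The same cores serve every nearby pair with equal $i$-th blocks, after shifting block $i$ of the intermediate points.

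The set of such pairs is compact. Hence there are a finite family $\mathcal F$, whose cores cover $\mathcal C$, and an integer $M$, such that every such pair, for every $i$, has a chain of at most $M$ steps through cores of $\mathcal F$.

*Step 2, the permutation.* Take $\mathcal F'$ from Lemma 17, and let $\mathcal E$ be the union of its sets $Q(c,3r)\times B$. Use one constant $\Lambda$ for all its charts. By (7), for large $C$ the hypothesis $C\omega^N(\varepsilon)\le1$ gives $\rho_N\le r$ on each of them.

Lemma 16 gives assignments with fibre sizes $\hat n_m\ge1$. They agree on overlaps, since the characterisation in Lemma 16(1) does not involve the chart. They form a labelling, which follows one permutation $\pi$ on $\mathcal F$. In particular, $\hat n_{\pi(i)}=n_i$.

*Step 3, the bounds.* Along a chain, Lemma 16(2) gives $|h_{\pi(i)}(z)-h_{\pi(i)}(z')|\le M\rho_5$. With (7), this proves (1). For large $C$, any two points of $\mathcal C$ within $1/C$ share a core of $\mathcal F$, by the Lebesgue number lemma. Lemma 16(2) and (7) then prove (2). □

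### D.2 Proof of Theorem 5

*Step 1, a compact set.* Fix $\mathcal C$ and take $\mathcal E$ from Theorem 7. The defect on $\mathcal E$ is zero. Keep $\hat f$, and compose each $\hat g_{m,l}$ with the projection onto a cube containing all values of $h_m$ at points occurring in $\mathcal E$. This preserves the defect, and SR4 now provides a common modulus.

Apply Theorem 7 along a sequence $\varepsilon\to0$. One permutation occurs infinitely often, and it satisfies (1) and (2) with the terms in $\varepsilon$ equal to zero.

*Step 2, the whole domain.* Exhaust $\mathcal Z$ by compact sets, each interior to the next. Again one permutation $\pi$ works for infinitely many. By (1), $h_{\pi(i)}(z)=\sigma_i(z_i)$ on $\mathcal Z$. Locally $\sigma_i=h_{\pi(i)}(\cdot,z_{-i})$, so it is continuous. It is locally injective by (2), and a local homeomorphism by SR3.

*Step 3, injectivity.* If $n_i=1$, then $\mathcal Z_i$ is an interval, on which a continuous locally injective function is strictly monotone. On a product domain, $\sigma_i(a)=\sigma_i(a')$ gives $h(a,z_{-i})=h(a',z_{-i})$. So $a=a'$ when $h$ is injective. □

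### D.3 Proof of Proposition 4

A $C^1$ map between spaces of equal dimension is bi-Lipschitz near a point exactly when its Jacobian there is invertible. With continuous scores, a unique winner persists nearby. Under A1, the frames are therefore the bases among the gradients in A3. Under A3, each of these gradients belongs to a basis, and H1 holds.

Suppose slot $i$ has a persistent split, and fix any $z$. Extending a maximal independent set of red gradients to a basis adds no red gradient. So the red gradients have rank $\nu$, and likewise the blue ones have rank $n_i-\nu$. Both sets are nonempty, so the inequality of A4 fails at $z$. Thus one point at which it holds excludes a persistent split.

Finally, H3 restates A5 and A6. H4 follows from A1 and A2, since homeomorphic nonempty open sets have equal dimension. □

## E Proof of Theorem 9

*Step 1, positive clearance.* If $l$ lies in a frame of slot $i$ at $z$, then SR3 lets us lower $f_l$ by moving only $z_i$. Hence $\Gamma_l(z)>0$. A comparison point $\tilde z$ in Definition 8 can be replaced by $(z_j',\tilde z_{-j})$ for $z'$ near $z$. Since $f$ is continuous, $\Gamma_l$ is lower semicontinuous. Frames persist nearby, so compactness gives $\Gamma(\mathcal C)>0$.

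Fix $\gamma<\gamma'<\Gamma(\mathcal C)$. The same construction gives a finite family $\mathcal F$ of charts whose cores cover $\mathcal C$, and a compact $\mathcal C'\subset\mathcal Z$ containing their cubes, with the following property. For each chart, each $z\in Q(c,3r)$, each $l\in B_i$ and each $j\ne i$, there is $\tilde z\in\mathcal C'$ with
$$\tilde z_j=z_j,\qquad f_l(\tilde z)\le f_l(z)-\gamma'.\tag{9}$$

*Step 2, a first bound.* Add the constant $\frac{\log k}{\tau'}-\frac{\log k}{\tau}$ to every learned slot map, with $1/\infty:=0$. Let $u_{m,l}(z)$ be the shifted slot map evaluated at $h_m(z)$. For the original decoders,
$$f_{\tau',l}+\tfrac{\log k}{\tau'}=f_l+a_l,\qquad\hat f_{\tau,l}\circ h+\tfrac{\log k}{\tau'}=\max_mu_{m,l}+\hat a_l,$$
where $0\le a_l,\hat a_l\le(\log k)/\tau$. Therefore
$$|f_l-\max_mu_{m,l}|\le\varepsilon+\max\{a_l,\hat a_l\}\le\delta:=\varepsilon+\tfrac{\log k}{\tau}.\tag{10}$$
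For large $C$, Theorem 7 applies on $\mathcal C'$ to the hard-max decoder of the shifted slot maps, with defect at most $\delta$. Let $\pi$ be its permutation and $C_2$ its constant.

*Step 3, both models have a margin.* In the situation of (9), Theorem 7(1) and (10) give
$$u_{\pi(j),l}(z)\le u_{\pi(j),l}(\tilde z)+C_2L^6\delta\le f_l(z)-\gamma'+(1+C_2L^6)\delta.$$
For large $C$, the hypothesis ensures $(2+C_2L^6)\delta\le\gamma'-\gamma$. So
$$u_{m,l}(z)\le f_l(z)-\gamma-\delta\qquad\forall\,m\ne\pi(i).\tag{11}$$
By (10), learned slot $\pi(i)$ leads all others by at least $\gamma$. True slot $i$ does too, since $g_{j,l}(z_j)\le f_l(\tilde z)\le f_l(z)-\gamma'$.

*Step 4, a second bound.* These leads bound $a_l$ and $\hat a_l$ by $\frac1\tau\log(1+(k-1)e^{-\gamma\tau})$ on the charts of $\mathcal F$. By (10), the defect there is at most
$$\varepsilon':=\varepsilon+\tfrac1\tau\log\big(1+(k-1)e^{-\gamma\tau}\big)\le\min\Big\{\delta,\ \varepsilon+\frac{k\,e^{-\gamma\tau}}{\tau}\Big\}.$$
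Apply Lemma 16 to these charts with $\varepsilon'$. By (7), for large $C$ we have $\rho_N\le r$ and $4\rho_4<\gamma$. Lemma 16(1) and (11) then force $\lambda=\pi(i)$ on $B_i$. So Lemma 16(2) gives both required bounds on each core.

Sufficiently close points of $\mathcal C$ share a core, which proves conclusion (2). If $z,z'\in\mathcal C$ have $z_i=z_i'$, their segment lies in $\mathcal C$ and in their slice. It splits into a bounded number of pieces, each inside a core. Summing the local bounds proves conclusion (1). □

## F Proof of Corollary 10

On each cube $Q(c,3r)$ used to build $\mathcal E$, and for each $l\in B$, the function $\Delta(z):=\min_m|f_l(z)-\hat g_{m,l}(h_m(z))|$ is $(\Lambda+L^2)$-Lipschitz. Choosing the slot of largest weight gives
$$\Delta(z)\le\varepsilon+1-\max_mw_{m,l}(h(z)).$$
Put $\delta:=\eta^{1/(K+1)}$. For large $C'$, every point of $Q(c,3r)$ lies in a subcube of side $\delta$. Averaging over that subcube gives
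$$\Delta(z)\le\varepsilon+\eta\,\delta^{-K}+(\Lambda+L^2)\delta\le\varepsilon+C'L^2\eta^{1/(K+1)}.$$
The other term of the defect is at most $\varepsilon$. □
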